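# Small Ensembles Stay Conservative under Boltzmann Planning: Exploration by Disagreement in Continuous-Time RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for optimistic model-based reinforcement learning assume calibrated uncertainty. Implementations instead use the disagreement of a small ensemble that is initialized once and then selects its own training data. We show that the reliability of such an ensemble is governed by the temperature of the planner. Suppose that the members carry Gaussian random priors and perturbed labels, and that data are selected from a Boltzmann distribution with inverse temperature $\beta$ on a smooth bonus. Then $O(\beta)$ members, times a logarithm of the numbers of inputs and rounds, keep the disagreement above a constant multiple of the Gaussian process standard deviation. This holds for every kernel on a finite input set and **every method of training the members**. The linear dependence on $\beta$ is necessary.

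We apply this to unknown ODEs with Lipschitz RKHS dynamics in state-action dimension $d$. Given an exact Boltzmann sampler, one noisy derivative measurement per episode and $O(d^2\log^2N)$ members that are never redrawn yield regret $\widetilde O(M\sqrt N)$ over $N$ episodes. Up to an additive logarithm, $M$ counts the ensemble's large prediction errors. For Gaussian process regression, $M=O(\gamma_N+\log N)$, where $\gamma_N$ is the information gain. In contrast, exact maximization of reward plus disagreement can incur linear regret even with exactly trained members.

## 1 Introduction

COMBRL (Iten et al., 2025) explores a continuous-time system by maximizing a weighted sum of task reward and epistemic uncertainty. Like related methods (Curi et al., 2020; Treven et al., 2023; Sukhija et al., 2023), it is analyzed with an exact planner and a well-calibrated model. Its large-scale experiments use the disagreement of five networks as the uncertainty, and an entropy-regularized policy optimizer as the planner.

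The analysis does not cover this substitution. On a fixed data set, a logarithmic number of posterior samples estimates the posterior variance well. During exploration, the data depend on those same samples. The planner can then collect data that make the members agree at an input about which they have learned almost nothing. For general features, existing guarantees for ensembles that are never redrawn need a size that grows at least linearly with the feature dimension or the number of actions.

We show that randomizing the planner removes this obstacle.

**Contributions**

- Under Boltzmann planning, a small ensemble with Gaussian priors underestimates the posterior standard deviation by at most a constant factor (Theorem 1). The trainable parts may be arbitrary finite networks, fitted by any optimizer.
- For Lipschitz RKHS dynamics, we give a variant of COMBRL that computes no posterior variance and assumes no calibration. We bound its regret and its error on downstream tasks by the ensemble's observed prediction errors (Theorem 2 and Corollary 3).
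- COMBRL with an exact planner, a bounded intrinsic reward weight and $m$ members can have linear regret on a system with $O(m^2)$ policies (Theorem 4). The ensemble size in Theorem 1 is optimal up to its logarithm (Theorem 5).

## 2 Problem setting

The state follows $\dot x=f^*(x,u)$ from a fixed $x_0\in\mathbb R^{d_x}$. Controls lie in a compact set $\mathcal U\subset\mathbb R^{d_u}$, and $d=d_x+d_u$. A policy $\pi\in\Pi$ applies $u=\pi(x)$. Write $z_f^\pi(t)$ for its state-action trajectory under dynamics $f$, and
$$J(\pi,f)=\int_0^T r(z_f^\pi(t))\,dt$$
for its return under a known reward $r$.

In each episode, the agent chooses a policy and a single measurement time $t$. It observes $z=z_{f^*}^\pi(t)$ and a noisy derivative $\dot y=f^*(z)+\epsilon$.

### 2.1 Related work

Treven et al. (2023) obtain regret $\widetilde O(\gamma_N\sqrt N)$ by optimizing jointly over policies and plausible dynamics. Iten et al. (2025) avoid the joint optimization. They obtain $\widetilde O(\gamma_N^{3/2}\sqrt N)$ with $n$ equidistant measurements in episode $n$. Both kernel guarantees use the exact posterior variance. Zhao et al. (2025) treat general function classes by optimizing over confidence sets.

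Our uncertainty estimate is that of randomized priors (Osband et al., 2018) and random network distillation (Burda et al., 2019). Ciosek et al. (2020) show that it is conservative for any predictor when the inputs are fixed. Theorem 1 is an adaptive counterpart of their result. Zanger et al. (2026) relate these estimates to Bayesian inference at infinite width.

In linear bandits of dimension $D$, ensemble sampling succeeds with $O(D\log N)$ members and needs $\Omega(D)$ on the unit ball (Janz et al., 2024, 2026; see also Hwang and Oh, 2026). Ash et al. (2022) analyze ensemble bonuses of logarithmic size, either for independent arms or with $\widetilde O(D)$ redraws. They leave the general case without redraws open. Appendix A credits the proof techniques.

### 2.2 Performance measure

Let $J^*=\sup_\pi J(\pi,f^*)$ and $\operatorname{gap}(\pi)=J^*-J(\pi,f^*)$. The regret $R_N$ is the sum of the gaps of the policies played in $N$ episodes. For unsupervised exploration, we measure the error of the learned model along the trajectories of all policies.

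### 2.3 Assumptions

The constants $L\ge1$ and $\sigma_{\rm obs}$ below are known.

**Assumption 1 (Lipschitz continuity).** The reward and the maps $x\mapsto(x,\pi(x))$, $\pi\in\Pi$, are $L$-Lipschitz.

**Assumption 2 (Sub-Gaussian noise).** All noise coordinates are independent, centered and $\sigma_{\rm obs}$-sub-Gaussian.

**Assumption 3 (RKHS dynamics).** The kernel $k(z,z')=\langle\phi(z),\phi(z')\rangle$ on $\mathbb R^{d_x}\times\mathcal U$ has an $L$-Lipschitz feature map with $\|\phi\|\le1$. With $\|f\|^2=\sum_i\|f_i\|_k^2$, we have $1+\|f^*\|^2\le L^2$.

Set $\mathcal Z=\{x:|x-x_0|\le2LT\}\times\mathcal U$ and
$$\gamma_n=\max_{z_1,\dots,z_n\in\mathcal Z}\tfrac12\log\det\big(I+[k(z_i,z_l)]_{i,l}\big).$$

## 3 Soft-COMBRL: exploration with a fixed ensemble

### 3.1 Boltzmann planning objective

Let $\mathcal Z_0$ be a finite set of inputs. Draw, once, a target $g:\mathcal Z_0\to\mathbb R^m$ whose coordinates are independent centered Gaussian processes (GPs) with kernel $k$.

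An *experiment* $a$ is a finite list of pairs $(z,\varepsilon)\in\mathcal Z_0\times(0,\infty)$. Running it reveals a synthetic label $g(z)+\varepsilon\xi$ for each pair, with fresh $\xi\sim\mathcal N(0,I_m)$.

The *record* after round $j$ consists of the choices and labels so far, together with an independent random seed. The seed accounts for the system's measurement noise and for randomness in training. A *learner* is any measurable map from records to predictors $\hat g_j$. Its *disagreement* is
$$b_j(z)=|g(z)-\hat g_j(z)|/\sqrt m .$$
The *GP learner* returns the usual posterior mean. We write $\bar\sigma_j$ for the usual posterior standard deviation. Both are computed as if the experiments had been fixed in advance.

This definition includes ensembles with randomized priors. Take $m+1$ members, each the sum of a frozen GP draw and a network trained on the perturbed residuals. Project the vector of members orthogonally to $(1,\dots,1)$. The priors become $m$ independent draws, and the sample variance of the members becomes $b_j^2$. The discarded components of the priors and label noise are independent and join the seed. A finite random network with a Gaussian last layer is a valid prior, with $\phi$ given by its hidden features.

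**Definition 1 (Boltzmann planner).** In round $j$, a finite menu $\mathcal A_j$ of experiments and scores $c_j:\mathcal A_j\to\mathbb R$ are chosen as arbitrary measurable functions of the record. The planner draws $a_j\in\mathcal A_j$ with probability
$$P_j(a)\propto\exp\big(c_j(a)+\beta\,h(x_j(a))\big),\qquad x_j(a)=\sum_{(z,\varepsilon)\in a}\frac{b_{j-1}(z)^2}{\varepsilon^2}. \tag{1}$$
Here $\beta\ge1$, and $h\in C^2[0,\infty)$ satisfies $|h'(x)|\le(1+x)^{-1}$ and $|h''(x)|\le2(1+x)^{-2}$.

Examples are $h(x)=\log(1+x)$ and $h(x)=x/(16+x)$. An experiment may list points along a trajectory, and $c_j$ may be any multiple of its predicted return.

**Application to ODEs.** Fix $N$ and $\delta\in(0,1)$, and put
$$\kappa_0=10^5L^6,\quad \kappa=2L^3+\kappa_0,\quad \eta=\frac1{128L^3\sqrt N},\quad \Lambda=\log\frac{16N}\delta .$$
Let $\mathcal Z_0\subset\mathcal Z$ be a smallest $\eta$-net, and let $\mathcal T=\eta\mathbb Z\cap[0,T]$. Given a model $\mu$, the *site* $\zeta(\pi,t)$ is a point of $\mathcal Z_0$ nearest to $z_\mu^\pi(t)$.

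A menu is a subset of $\Pi\times\mathcal T$ computed from $\mu$. For each $(\pi,t)$, it must contain some $(\pi',t)$ with the same site and $J(\pi',\mu)\ge J(\pi,\mu)-\eta$. Let $K\ge|\mathcal Z_0||\mathcal T|$ bound the menu sizes. Keeping one nearly best policy per site and time gives $K=|\mathcal Z_0||\mathcal T|$ for any $\Pi$. For finite $\Pi$, one can also use all of $\Pi\times\mathcal T$.

Phase $\ell$ has resolution $\varepsilon_\ell=2^{-\ell}$, and we write $\varepsilon_\ell(t)=\varepsilon_\ell e^{\kappa t}$. With $h(x)=x/(16+x)$, the planner draws
$$(\pi_j,t_j)\ \sim\ \exp\left(\beta\left[\frac{J(\pi,\mu_{j-1})}{\lambda\varepsilon_\ell}+h\!\left(\frac{b_{j-1}(\zeta(\pi,t))^2}{\varepsilon_\ell(t)^2}\right)\right]\right). \tag{2}$$
This is (1) with experiments consisting of one site.

**Algorithm 1 (Soft-COMBRL).** Draw $g$, and set $\mu_0=0$ and $\ell=0$. For rounds $j=1,2,\dots$, until $N$ episodes have been played:

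1. Draw $(\pi_j,t_j)$ from (2), and let $\zeta_j$ be its site.
2. Give the learner the label $y_j=g(\zeta_j)+\varepsilon_\ell(t_j)\xi_j$.
3. Put $n_j=\lceil C_1j\Lambda^24^\ell\rceil$. Run $\pi_j$ for $n_j$ episodes, measuring at $t_j$. Give each measurement weight $1/(n_j\varepsilon_\ell(t_j)^2)$.
4. Run $\pi_j$ for $n_j$ more episodes. In the $i$-th, measure at $\tau_i=iT/n_j$, with weight $T/(n_j\varepsilon_\ell(\tau_i)^2)$.
5. Let $\mu_j$ minimize $\|f\|^2+\sum\text{weight}\cdot|f(z)-\dot y|^2$, summed over all measurements so far.
6. If $|y_j-\hat g_{j-1}(\zeta_j)|>2\sqrt m\,\varepsilon_\ell(t_j)$, call the round a *surprise*. Otherwise increase $\ell$ by one.

Here $C_1\ge1$ is a sufficiently large constant depending only on $L,T,\sigma_{\rm obs},d_x$.

### 3.2 The intrinsic reward weight $\lambda$

The bonus in (2) has effective weight $\lambda\varepsilon_\ell$. This weight is halved whenever the ensemble predicts its next label well. We consider two regimes.

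- **Balanced:** $\lambda_0\le\lambda<\infty$, where $\lambda_0=\max\{1,12800\,Te^{\kappa T}\}$.
- **Unsupervised:** $\lambda=\infty$, meaning that the algorithm is run with $r=0$.

The factor $e^{\kappa t}$ discounts late uncertainty. Early errors need finer resolution because they also displace the rest of the trajectory.

### 3.3 Theoretical results

The first result does not use Assumptions 1–3.

**Theorem 1 (Conservative disagreement).** For every kernel on $\mathcal Z_0$, every learner, every planner of the form (1) and every $n\ge1$,
$$\mathbb P\Big(\exists\,j\le n,\ z\in\mathcal Z_0:\ b_j(z)<\frac{\bar\sigma_j(z)}{\sqrt8}\Big)\le3|\mathcal Z_0|^2(n+2)^2\exp\Big(-\frac m{2800\beta}\Big).$$

The bound is necessarily one-sided, since a poor learner can disagree everywhere. This is the side that optimism needs.

**Theorem 2 (Regret and model error).** Let Assumptions 1–3 hold. Run Algorithm 1 with any learner, any $\lambda\in[\lambda_0,\infty]$, and
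$$\beta=16\log(8KN/\delta),\qquad m\ge525\beta^2 .$$
Let $M$ be the number of rounds started, which is at most the number of surprises plus $\log_4N+2$. With probability at least $1-\delta/2$:

(i) If $\lambda<\infty$, then $R_N\le C\lambda\Lambda M\sqrt N$.

(ii) The model $\mu=\mu_{M-1}$ satisfies, for all $\pi\in\Pi$ and $t\in[0,T]$,
$$\big|(\mu-f^*)(z_{f^*}^\pi(t))\big|+\big|z_\mu^\pi(t)-z_{f^*}^\pi(t)\big|\le C\left(\frac{\Lambda M}{\sqrt N}+\frac{\operatorname{gap}(\pi)}\lambda\right).$$

The constant $C$ depends only on $L,T,\sigma_{\rm obs},d_x$.

For fixed system constants and $K=|\mathcal Z_0||\mathcal T|$, it suffices to take $m=O(d^2\log^2(N/\delta))$.

Part (ii) describes the trade-off observed by Iten et al. A larger $\lambda$ weakens the regret bound and extends accuracy to policies that are poor for the training task. For $\lambda=\infty$, planning in $\mu$ is $O(\Lambda M/\sqrt N)$-optimal for every $L$-Lipschitz downstream reward.

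The theorem is informative when the learner is rarely surprised. The GP learner has this property.

**Corollary 3.** With the GP learner, with probability at least $1-\delta$, the conclusions of Theorem 2 hold and $M=O(\gamma_N+\log N)$. For fixed $\lambda<\infty$, the regret is therefore $\widetilde O((1+\gamma_N)\sqrt N)$. For a Matérn kernel with smoothness $\nu>1$, it is
$$\widetilde O\big(N^{\frac12+\frac d{2\nu+2d}}\big).$$

This is sublinear for every $\nu>1$. With the standard bound on $\gamma_N$, the guarantees of Treven et al. and Iten et al. are sublinear for $\nu>d/2$ and $\nu>d$, respectively.

## 4 Limits of greedy planning

**Can COMBRL keep its exact planner?** Consider noise-free measurements and the GP learner with noise-free labels at the measured points. On any fixed data set, the members are then exact posterior samples. Let $\mu_n$ be the GP mean. In episode $n$, *ensemble COMBRL* maximizes
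$$\int_0^T(r+\lambda_nb_{n-1})\big(z^\pi_{\mu_{n-1}}(t)\big)\,dt .$$

**Theorem 4 (Linear regret).** There is an absolute constant $C$ with the following property. For all $\bar\lambda\ge8$ and $m\ge C\log\bar\lambda$, there is a system with scalar state, a linear kernel, $T=1$, $L\le C$ and at most $C\bar\lambda^4m^2$ constant policies such that, for any weights $\lambda_n\in[8,\bar\lambda]$, ensemble COMBRL satisfies
$$\mathbb P(R_N\ge N/2\text{ for all }N)\ge0.9 .$$

On the same system, Corollary 3 gives sublinear regret with $O(\log^2(|\Pi|N/\delta))$ members.

**How cold can the planner be?**

**Theorem 5 (Necessary ensemble size).** Let $m,n\ge1$ and $\beta\ge\sqrt{mn}$, and let $h$ be either example from Section 3.1. There are a kernel on $2n+1$ points, fixed two-element menus with $c_j=0$, a point $z_0$ and a round $j<n$ such that, for the GP learner,
$$\bar\sigma_j(z_0)^2\ge\tfrac23,\qquad\mathbb P(b_j(z_0)>\theta)\le C\theta^{-2}\sqrt{m/n}\quad\text{for all }\theta\in(0,1].$$
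The constant $C$ is absolute.

Take $n=\lfloor\beta^2/m\rfloor$ and $\theta=1/4$. If $m/\beta$ is below an absolute constant, then $b_j(z_0)<\bar\sigma_j(z_0)/\sqrt8$ with probability at least $1/2$.

## 5 Conclusion

Up to a logarithm, a fixed ensemble with Gaussian priors needs a size proportional to the planner's inverse temperature. This gives a reason for entropy regularization in exploration by disagreement, and it lets a proof replace the calibration assumption for RKHS dynamics.

Several limitations remain. We assume exact sampling from (2), as earlier analyses assume exact maximization. Algorithm 1 repeats policies, collects its bonus at one planned time, and fits the dynamics by ridge regression; only the ensemble's learner is arbitrary. The regret constants are exponential in $T$, and we do not claim a minimax rate. The numerical constants are far too large to certify an ensemble of five.

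## Appendix A: Additional related work

The proof of Theorem 1 localizes the van Trees argument (Gill and Levit, 1995). Matrix concentration with an adaptively changing normalization was established by Goranci et al. (2026). Lemma 6 is a one-sided statement of that kind.

Boltzmann selection is the exponential mechanism of McSherry and Talwar (2007). Privacy arguments protect randomized sketches at a cost proportional to the square root of the number of adaptive queries (Hassidim et al., 2020). We avoid that cost by charging the information revealed by each selection to the labels collected.

The induction on gaps in Theorem 2 resembles that of Simchi-Levi and Xu (2022). The use of a bounded RKHS norm to control successive prediction errors is familiar from greedy interpolation (Wenzel et al., 2023). Whitehouse et al. (2023) obtain our Matérn exponent for bandits with exact variances. The lower bounds adapt the sign-selection mechanism behind overfitting to a holdout set (Dwork et al., 2015).

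## Appendix B: Theory

### B.1 A matrix inequality

**Lemma 6.** Let $V_0=I$. Let $V_j,X_j$ be adapted symmetric $D\times D$ matrices with $0\preceq X_j\preceq V_{j-1}$ and $X_j\preceq V_j-V_{j-1}$. For every $n$ there is a random variable $\Theta\ge1$ with $\mathbb E\Theta\le D(n+2)$ and
$$\sum_{j\le n}\mathbb E_{j-1}X_j\preceq(2+4\log\Theta)V_n .$$

*Proof.* Define
$$S_j=\sum_{i\le j}\big(\tfrac14\mathbb E_{i-1}X_i-\tfrac12X_i\big),\qquad\Theta_j=\operatorname{tr}\exp(V_j^{-1/2}S_jV_j^{-1/2}).$$
Put $Y=V_{j-1}^{-1/2}X_jV_{j-1}^{-1/2}$ and $A=\frac14\mathbb E_{j-1}Y-\frac12Y$. Since $0\preceq Y\preceq I$, we have $e^A\preceq I+A+A^2$, and so
$$\mathbb E_{j-1}e^A\preceq I-\tfrac14\mathbb E_{j-1}Y+\tfrac14\mathbb E_{j-1}Y^2-\tfrac3{16}(\mathbb E_{j-1}Y)^2\preceq I .$$
Let $Z=V_{j-1}^{-1/2}S_jV_{j-1}^{-1/2}$. The Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ gives $\mathbb E_{j-1}\operatorname{tr}e^Z\le\Theta_{j-1}$.

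Now $\Theta_j=\operatorname{tr}\exp(QZQ^\top)$ for the contraction $Q=V_j^{-1/2}V_{j-1}^{1/2}$. By Courant–Fischer, each ordered eigenvalue of $QZQ^\top$ is at most the positive part of the corresponding eigenvalue of $Z$. Hence $\Theta_j\le\operatorname{tr}e^Z+D$, and $\mathbb E\Theta_n\le D(n+1)$.

Finally, $S_n\preceq(\log\Theta_n)V_n$ and $\sum_{j\le n}X_j\preceq V_n$. Take $\Theta=\max\{1,\Theta_n\}$. ∎

### B.2 Proof of Theorem 1

Assume $m\ge2800\beta$, since otherwise the bound exceeds one. Represent the kernel by features $\phi(z)\in\mathbb R^D$ with $D\le|\mathcal Z_0|$. Then $g(z)=G^\top\phi(z)$, where $G\in\mathbb R^{D\times m}$ has independent standard normal entries.

Let $\Phi_a$ have rows $\phi(z)^\top/\varepsilon$ for $(z,\varepsilon)\in a$. Define
$$\bar V_j=I+\sum_{i\le j}\Phi_{a_i}^\top\Phi_{a_i},\qquad\tau_j(a)=\operatorname{tr}(\Phi_a\bar V_{j-1}^{-1}\Phi_a^\top),\qquad X_j(a)=\frac{\Phi_a^\top\Phi_a}{1+\tau_j(a)} .$$
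Then $\bar\sigma_j(z)^2=\phi(z)^\top\bar V_j^{-1}\phi(z)$. The matrices $\bar V_j$ and $X_j(a_j)$ satisfy the hypotheses of Lemma 6, for the filtration generated by $G$ and the records.

**Step 1: a modified planner.** For each $j$ and $a$, let $x_\circ=\tau_j(a)/8$. Let $\tilde h$ equal $h$ on $[x_\circ,\infty)$, and equal the second-order Taylor polynomial of $h$ at $x_\circ$ on $[0,x_\circ]$. Then $\tilde h\in C^2$, and
$$|\tilde h'(x)|\le\frac3{1+\max\{x,x_\circ\}},\qquad|\tilde h''(x)|\le\frac2{(1+\max\{x,x_\circ\})^2}. \tag{3}$$
While $b_{j-1}^2\ge\bar\sigma_{j-1}^2/8$ everywhere, we have $x_j(a)\ge x_\circ$. The planners using $h$ and $\tilde h$ can therefore be coupled to agree up to the first failure. It suffices to bound the failure probability for the planner using $\tilde h$. From now on, $P_j$ refers to that planner.

**Step 2: curvature of the conditional law.** Fix $q\le n$ and $z$ with $\phi(z)\ne0$; other points cannot fail. Given the record after round $q$, the density of $G$ is
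$$p(G)\propto\exp\Big(-\tfrac12\|G\|_F^2-\tfrac12\sum_{j\le q}\|\mathsf Y_j-\Phi_{a_j}G\|_F^2\Big)\prod_{j\le q}P_j(a_j\mid G),$$
where $\mathsf Y_j$ contains the labels divided by their noise levels. All predictors, menus and scores are fixed by the record. This is why the learner can be arbitrary.

Put
$$v=\frac{\bar V_q^{-1}\phi(z)}{\bar\sigma_q(z)},\qquad Y=\frac{g(z)-\hat g_q(z)}{\bar\sigma_q(z)},\qquad R=|Y|^2 .$$
Failure at $(q,z)$ means $R<m/8$. Let $\nabla$ and $\Delta$ be the gradient and Laplacian in $\theta\in\mathbb R^m$ along the shift $G\mapsto G+v\theta^\top$. This shift sends $Y$ to $Y+\theta$. We bound $H=-\Delta\log p$.

The Gaussian factor contributes $m\,v^\top\bar V_qv=m$. For $x=x_j(a)$, direct differentiation gives
$$|\nabla x|^2\le4x|\Phi_av|^2/m,\qquad\Delta x=2|\Phi_av|^2 .$$
Let $S_a=c_j(a)+\beta\tilde h(x)$. Using (3), $m\ge8$ and $1+x_\circ\ge(1+\tau_j(a))/8$, we get
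$$|\Delta S_a|\le56\beta\,v^\top X_j(a)v,\qquad|\nabla S_a|^2\le\frac{288\beta^2}m\,v^\top X_j(a)v .$$
Differentiating the softmax gives
$$-\Delta\log P_j(a_j)\le-\Delta S_{a_j}+\sum_aP_j(a)\big(\Delta S_a+|\nabla S_a|^2\big).$$
Sum over $j$, and use $\beta\le m$ and $\sum_jv^\top X_j(a_j)v\le1$. Lemma 6 is a matrix inequality, so it applies to the random direction $v$. We obtain
$$H\le m+56\beta+344\beta(2+4\log\Theta)\le m+1400\beta(1+\log\Theta).$$
Since $(1+x)_+\le e^x$,
$$\mathbb E(H-3m/2)_+\le1400\beta D(n+2)e^{-m/(2800\beta)} . \tag{4}$$

**Step 3: small curvature prevents concentration.** Let $\psi(R)=(1+e^{R-m/8})^{-1}$. Then $-\psi\le\psi'\le0$ and $|\psi''|\le\psi$.

For a fixed record, $p$ has Gaussian tails and $\log p$ has bounded second derivatives. Integration by parts therefore gives $\mathbb E[\operatorname{div}F+F\cdot\nabla\log p]=0$ for the three fields $F=\psi\nabla\log p$, $F=\nabla\psi$ and $F=\psi Y$. These yield
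$$\mathbb E[\psi H]=\mathbb E\big[\psi|\nabla\log p|^2-2m\psi'-4R\psi''\big],\qquad\mathbb E[\psi\,Y\cdot\nabla\log p]=-\mathbb E[m\psi+2R\psi'] .$$
Because $|\nabla\log p|^2\ge-4Y\cdot\nabla\log p-4R$,
$$\mathbb E[\psi H]\ge\mathbb E\big[(4m-4R)\psi+(8R-2m)\psi'-4R\psi''\big].$$
For $R\le m/4$, the integrand is at least $2m\psi$. For $R>m/4$, it is at least
$$2m\psi-16(R-m/4)\psi\ge2m\psi-6e^{-m/8}.$$
On the other hand, $\mathbb E[\psi H]\le\frac{3m}2\mathbb E\psi+\mathbb E(H-3m/2)_+$. With (4), this gives
$$\mathbb P(R<m/8)\le2\,\mathbb E\psi\le\frac4m\Big(6e^{-m/8}+\mathbb E(H-3m/2)_+\Big)\le3D(n+2)e^{-m/(2800\beta)} .$$
A union bound over $q$ and $z$ completes the proof. ∎

### B.3 Proof of Theorem 2

It suffices to treat finite $\lambda$, because the unsupervised case is the case $r=0$, in which all gaps vanish.

The main difficulty is that the ensemble is trained at planned sites, which the true system may miss. We show that the squared misses, in units of the resolution, have a bounded sum.

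**Notation.** Let $V_j=I+\sum\text{weight}\cdot\phi(z)\otimes\phi(z)$, summed over the real measurements of the first $j$ rounds. Let $\sigma_j(z)=\|\phi(z)\|_{V_j^{-1}}$. This function is $L$-Lipschitz in $z$ and nonincreasing in $j$. The operator $\bar V_j$ is formed from the sites as in B.2, extended by the identity off their span. Put
$$w_j(\pi)=\sup_{t\le T}e^{-\kappa t}\sigma_j(z_{f^*}^\pi(t)).$$
Phase $\ell\ge1$ starts only after a completed round with at least $4^{\ell-1}$ episodes. Hence $\ell\le1+\log_4N$, which gives the stated bound on $M$. It also gives $\varepsilon_\ell\ge64L^3\eta$.

**Good event.** Each of the following holds in all rounds, except with probability $\delta/8$.

- (E1) $\bar\sigma_j\le\sqrt8\,b_j$ on $\mathcal Z_0$. This follows from Theorem 1.
- (E2) The bracket in (2) at the sampled pair is within $1/16$ of its maximum over the menu. In one round this fails with probability at most $Ke^{-\beta/16}$.
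- (E3) $|\xi_j|\le\frac32\sqrt m$. In one round this fails with probability at most $e^{-m/5}$.
- (E4) The noise bounds (9) below.

On their intersection, we prove by induction that at the start of round $j$, in phase $\ell$:

- (a) $\|\mu_{j-1}-f^*\|_{V_{j-1}}^2+\frac12\sum_{i<j}q_i\le\|f^*\|^2+\sum_{i<j}\frac1{i\Lambda}\le L^2$, where $q_i\ge0$ is defined in Step 3.
- (b) $\bar V_{j-1}\preceq4V_{j-1}$.
- (c) $w_{j-1}(\pi)\le200\max\{\varepsilon_\ell,\,16\operatorname{gap}(\pi)/\lambda\}$ for all $\pi\in\Pi$.

All three hold for $j=1$. Assume them for $j$, and write $\mu=\mu_{j-1}$ and $\Delta=\mu-f^*$. By (a), $|\Delta(z)|\le L\sigma_{j-1}(z)$ and $\|\mu\|\le2L$. In particular, planned trajectories stay in $\mathcal Z$.

**Step 1: planned and true trajectories.** Fix $\pi$, and write $z=z_{f^*}^\pi$ and $\hat z=z_\mu^\pi$. Both closed-loop vector fields are $2L^3$-Lipschitz. For either choice $y\in\{z,\hat z\}$, Grönwall's inequality gives
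$$e^{-\kappa t}|z(t)-\hat z(t)|\le L\int_0^te^{-\kappa_0(t-s)}e^{-\kappa s}|\Delta(y(s))|\,ds . \tag{5}$$
Let $w=w_{j-1}(\pi)$, and let $\hat w$ be its analogue along $\hat z$. The left side of (5) is at most $L^2\min\{w,\hat w\}/\kappa_0$. Since $\sigma_{j-1}$ and $r$ are $L$-Lipschitz,
$$w\le2\hat w,\qquad|J(\pi,\mu)-J(\pi,f^*)|\le Te^{\kappa T}w\le\max\Big\{\frac{\lambda\varepsilon_\ell}{64},\frac{\operatorname{gap}(\pi)}4\Big\}. \tag{6}$$
The last inequality uses (c) and $\lambda\ge\lambda_0$.

**Step 2: the sampled policy, and (c).** Call $\pi$ *good* if $\operatorname{gap}(\pi)\le\lambda\varepsilon_\ell/16$. Take a good $\pi$ and any $t\in\mathcal T$. By (6), the menu representative of $(\pi,t)$ has predicted return at least $J^*-6\lambda\varepsilon_\ell/64$. Also by (6),
$$J(\pi_j,\mu)\le J^*-\tfrac34\operatorname{gap}(\pi_j)+\lambda\varepsilon_\ell/64 .$$
Thus (E2) gives
$$h\Big(\frac{b_{j-1}(\zeta(\pi,t))^2}{\varepsilon_\ell(t)^2}\Big)+\frac{3\operatorname{gap}(\pi_j)}{4\lambda\varepsilon_\ell}\le h\Big(\frac{b_{j-1}(\zeta_j)^2}{\varepsilon_\ell(t_j)^2}\Big)+\frac{11}{64}. \tag{7}$$
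Good policies exist and $0\le h\le1$. Together with (c), this implies
$$\operatorname{gap}(\pi_j)\le2\lambda\varepsilon_\ell,\qquad w_{j-1}(\pi_j)\le6400\,\varepsilon_\ell . \tag{8}$$

If round $j$ is a surprise, (c) persists by monotonicity. Otherwise (E3) gives $b_{j-1}(\zeta_j)\le4\varepsilon_\ell(t_j)$, so the right side of (7) is below $3/4$. For every good $\pi$ and $t\in\mathcal T$, we then have $b_{j-1}(\zeta(\pi,t))^2\le48\varepsilon_\ell(t)^2$. By (b) and (E1),
$$\sigma_{j-1}(\zeta(\pi,t))\le2\bar\sigma_{j-1}(\zeta(\pi,t))\le40\,\varepsilon_\ell(t).$$
During $[t,t+\eta]\cap[0,T]$, the planned trajectory stays within $3L^2\eta$ of this site. Hence $\hat w\le41\varepsilon_\ell$, and (6) gives $w_j(\pi)\le82\varepsilon_\ell\le200\varepsilon_{\ell+1}$. For policies that are not good, the right side of (c) does not change with the phase. This proves (c) for the next round.

**Step 3: regression, and (a).** Let $\Phi$ evaluate a function at the $2n_j$ measured points of round $j$, multiplying each value by the square root of its weight. Operators act coordinatewise on vector-valued functions. Let $\mathbf e$ be the noise with the same scaling, and put
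$$\Gamma=\Phi V_{j-1}^{-1}\Phi^*,\qquad\mathbf v=\Phi\Delta,\qquad q_j=\langle\mathbf v,(I+\Gamma)^{-1}\mathbf v\rangle .$$
We have $\mu_j-f^*=\Delta+V_j^{-1}\Phi^*(\mathbf e-\mathbf v)$ and $\Phi V_j^{-1}\Phi^*=\Gamma(I+\Gamma)^{-1}$. Expanding the square gives
$$\|\mu_j-f^*\|_{V_j}^2=\|\Delta\|_{V_{j-1}}^2-q_j+2\langle(I+\Gamma)^{-1}\mathbf v,\mathbf e\rangle+\langle\mathbf e,\Gamma(I+\Gamma)^{-1}\mathbf e\rangle .$$

The objects $\Gamma$ and $\mathbf v$ are determined before the noise of this round. The vector $\mathbf e$ is sub-Gaussian with variance proxy $\varsigma^2=\sigma_{\rm obs}^2(1+T)/(C_1j\Lambda^2)$. For such a vector and any fixed $A\succeq0$, Hsu et al. (2012) show that
$$\mathbb P\Big(\langle\mathbf e,A\mathbf e\rangle>\varsigma^2\big(\operatorname{tr}A+2\sqrt{\Lambda\operatorname{tr}A^2}+2\Lambda\|A\|\big)\Big)\le e^{-\Lambda}.$$
Combining this with the scalar sub-Gaussian tail bound, with conditional probability at least $1-2e^{-\Lambda}$,
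$$\langle(I+\Gamma)^{-1}\mathbf v,\mathbf e\rangle\le\varsigma\sqrt{2\Lambda q_j},\qquad\langle\mathbf e,\Gamma(I+\Gamma)^{-1}\mathbf e\rangle\le\varsigma^2(2d_x\operatorname{tr}\Gamma+3\Lambda). \tag{9}$$
By (8), $\operatorname{tr}\Gamma\le6400^2(1+T)$. For $C_1$ large enough,
$$\|\mu_j-f^*\|_{V_j}^2+\tfrac12q_j-\|\Delta\|_{V_{j-1}}^2\le\varsigma^2(7\Lambda+2d_x\operatorname{tr}\Gamma)\le\frac1{j\Lambda}.$$
This proves (a).

**Step 4: the missed sites, and (b).** Let $z_j=z_{f^*}^{\pi_j}(t_j)$, and define
$$\rho_j=|z_j-z_\mu^{\pi_j}(t_j)|/\varepsilon_\ell(t_j).$$
Apply (5) along the true trajectory, divide by $\varepsilon_\ell$, and replace the integral by its Riemann sum at the times $\tau_i$. The integrand, extended by zero after $t_j$, has total variation at most $C'/\varepsilon_\ell$, where $C'$ depends only on $L$ and $T$. Hence
$$\rho_j\le L\Big(\sum_i\alpha_i|\mathbf v_i|+\frac{C'T}{C_1j}\Big),\qquad\alpha_i=\sqrt{T/n_j}\,e^{-\kappa_0(t_j-\tau_i)}\mathbf 1\{\tau_i\le t_j\}.$$

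Take $C_1\ge\kappa_0T$. Then both $\sum_i\alpha_i^2$ and $\sqrt{T/n_j}\sum_i\alpha_i$ are at most $2/\kappa_0$. By (8), $\Gamma_{ii}\le6400^2\,T/n_j$ at these measurements. Apply Cauchy–Schwarz in the metric $I+\Gamma$ to the vector with entries $\alpha_i\mathbf v_i/|\mathbf v_i|$, taken to be zero when $\mathbf v_i=0$ and at the first $n_j$ measurements. This gives
$$\Big(\sum_i\alpha_i|\mathbf v_i|\Big)^2\le q_j\Big(\sum_i\alpha_i^2+\Big(\sum_i\alpha_i\sqrt{\Gamma_{ii}}\Big)^2\Big)\le\frac{q_j}{50L^6}.$$
The same bound holds in all earlier rounds, and $\sum_{i\le j}q_i\le2L^2$ by (a). For $C_1$ large enough, it follows that
$$L^2\sum_{i\le j}\rho_i^2\le\tfrac14 .$$

Let $\varepsilon^{(i)}$ be the label noise level in round $i$. Over completed rounds, $\sum_i(\varepsilon^{(i)})^{-2}\le N$. Therefore
$$L^2\sum_{i\le j}\frac{|\zeta_i-z_i|^2}{(\varepsilon^{(i)})^2}\le\tfrac12+2L^2\eta^2N\le1 .$$
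For every scalar RKHS function $f$, we have $|f(\zeta_i)-f(z_i)|\le L\|f\|\,|\zeta_i-z_i|$. Thus
$$\|f\|_{\bar V_j}^2=\|f\|^2+\sum_{i\le j}\frac{f(\zeta_i)^2}{(\varepsilon^{(i)})^2}\le3\|f\|^2+2\sum_{i\le j}\frac{f(z_i)^2}{(\varepsilon^{(i)})^2}\le3\|f\|_{V_j}^2 .$$
This proves (b) and closes the induction.

**Step 5: conclusion.** Let $\ell_j$ be the phase of round $j$. By (8) and Cauchy–Schwarz over the $N$ episodes,
$$R_N\le2\lambda\Big(N\sum_{j\le M}2n_j\varepsilon_{\ell_j}^2\Big)^{1/2}\le C\lambda\Lambda M\sqrt N .$$
Moreover, $N\le\sum_{j\le M}2n_j\le C\Lambda^2M^2\varepsilon_{\ell_M}^{-2}$, so $\varepsilon_{\ell_M}\le C\Lambda M/\sqrt N$. Part (ii) follows from (a), (c) and (5) at round $M$. ∎

### B.4 Proof of Corollary 3

Define the normalized prediction errors
$$\iota_j=\frac{y_j-\hat g_{j-1}(\zeta_j)}{\sqrt{\bar\sigma_{j-1}(\zeta_j)^2+(\varepsilon^{(j)})^2}} .$$
For a fixed sequence of sites and noise levels, they are independent $\mathcal N(0,I_m)$ vectors, and $\mathbb P(|\iota_j|^2>2m)\le e^{-m/7}$.

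Each round has at most $KN$ possible combinations of site, time and phase. Take a union bound over sequences and over subsets of rounds. The probability that, for some $n$, at least half of the first $n$ rounds have $|\iota_j|^2>2m$ is at most
$$\sum_{n\ge1}(2KN)^ne^{-mn/14}\le\delta/2 .$$

Exclude this event, and suppose $n=M-1\ge1$. The first $n$ rounds are completed, so $2\sum_{j\le n}j4^{\ell_j}\le N$. Since $\ell_j$ is nondecreasing, Chebyshev's sum inequality gives $\sum_{j\le n}4^{\ell_j}\le N/n$. Label $j$ has at most the precision of $4^{\ell_j}$ labels with unit noise. Hence $\log\det\bar V_n\le2\gamma_{\lfloor N/n\rfloor}$.

A round with $\bar\sigma_{j-1}(\zeta_j)>\varepsilon^{(j)}$ at least doubles this determinant, so there are at most $3\gamma_{\lfloor N/n\rfloor}$ such rounds. Any other round with $|\iota_j|^2\le2m$ ends a phase. Consequently
$$n/2\le3\gamma_{\lfloor N/n\rfloor}+1+\log_4N ,$$
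which proves the general bound.

A Matérn kernel with $\nu>1$ has a Lipschitz feature map and $\gamma_s=\widetilde O(s^{d/(2\nu+d)})$ (Vakili et al., 2021). The last display then gives $n=\widetilde O(N^{d/(2\nu+2d)})$. ∎

### B.5 Proof of Theorem 4

**The system.** Let $A=\lceil300\bar\lambda\rceil$, $n=A^4m^2$ and $\alpha=A\sqrt m/n$. With $e_0,\dots,e_n$ orthonormal, take
$$\mathcal U=\{0,\ e_0/4\}\cup\{e_j\pm\alpha e_0:1\le j\le n\}.$$
Set $\phi(x,u)=u/2$, $f^*(x,u)=4\langle e_0,u\rangle$ and $x_0=0$. The reward is $2\min\{|x|,1\}$ for $u=e_0/4$, is $1/2$ for $u=0$, and is zero otherwise. The constant policy $e_0/4$ has return one, and all others have gap at least $1/2$.

Write $g(u)=\frac12\sum_iu_iG_i$ with independent $G_i\sim\mathcal N(0,I_m)$. In a given episode, let $\lambda'\ge4$ be half the intrinsic reward weight.

Suppose the controls played so far are $e_j+s_j\alpha e_0$ for $j\in I$, with one sign per pair. Put
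$$v=(1+\alpha^2|I|)^{-1},\qquad W=G_0-\alpha\sum_{j\in I}s_jG_j .$$
Gaussian regression gives $G_0-\hat G_0=vW$, and the predicted return of $e_0/4$ is $1-v\le\alpha^2n$. The planner's objective is therefore:

| Control | Objective |
|---|---|
| $0$ | $1/2$ |
| $e_0/4$ | at most $\alpha^2n+\lambda'\lvert W\rvert/(4\sqrt m)$ |
| $e_j\pm\alpha e_0$ with $j\in I$ | at most $2\alpha\lambda'\lvert W\rvert/\sqrt m$ |
| $e_j\pm\alpha e_0$ with $j\notin I$ | $\lambda'\lvert G_j\pm\alpha vW\rvert/\sqrt m$ |

**A typical event.** Let $\tau=2\alpha\sqrt m$. The density of $|G_j|$ is at most one, and $2n\tau=4Am$. By Gaussian concentration and the Chernoff bound, the following holds with probability at least $0.95$:

- all norms $|G_j|$ lie in $[0.9\sqrt m,1.1\sqrt m]$;
- for each $j\ge1$, at most $9Am$ indices $i\ge1$ have $\big||G_i|-|G_j|\big|\le\tau$.

Condition on such norms. The directions remain independent and uniform.

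**The first $n$ episodes.** While $|W|\le2\sqrt m$ and an unused pair remains, the table shows that the planner chooses an unused pair. It takes $s_j=\operatorname{sign}\langle G_j,W\rangle$, which changes $|W|^2$ by
$$-2\alpha|\langle G_j,W\rangle|+\alpha^2|G_j|^2 .$$
The positive terms sum to at most $2/A^2$. Hence $|W|\le2\sqrt m$ throughout, and the first $n$ episodes use each pair once.

Let $W_j$ be the value just before pair $j$ is used, and let $W_{\rm end}$ be the final value. Then
$$\sum_j|\langle G_j,W_j\rangle|\le m/\alpha,\qquad|W_{\rm end}|\le|W|+2/A\ \text{ at every earlier time}. \tag{10}$$

**The disagreement collapses.** Let $W_j'$ be the value of $W$ at the first time when every unused pair $i$ has $|G_i|\le|G_j|+\tau$. Before that time, pair $j$ cannot be chosen and does not affect the choices. So $W_j'$ is independent of the direction of $G_j$, and
$$\mathbb E|\langle G_j,W_j'\rangle|\ge0.9\sqrt{2/\pi}\;\mathbb E|W_j'|\ge\tfrac12\mathbb E|W_j'| .$$

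From that time until pair $j$ is used, every chosen pair has norm within $\tau$ of $|G_j|$. There are at most $9Am$ of these, so $|\langle G_j,W_j-W_j'\rangle|\le11A\alpha m^2$. With (10),
$$\mathbb E|W_{\rm end}|\le\frac{2m}{\alpha n}+\frac2A+22A\alpha m^2\le\frac{26\sqrt m}A .$$

By Markov's inequality, $\bar\lambda|W_{\rm end}|\le2\sqrt m$ with conditional probability at least $0.95$. The table then shows that the control $0$ is the unique maximizer. Its feature vector is zero, so nothing changes afterwards. The optimal policy is never played. ∎

### B.6 Proof of Theorem 5

Let $\alpha=n^{-1/2}$, $\phi(z_0)=e_0$ and $\phi(z_j^\pm)=e_j\pm\alpha e_0$. Round $j$ offers the experiments $(z_j^+,1)$ and $(z_j^-,1)$. Let $s_j$ be the chosen sign.

Write $g(z_j^\pm)=G_j\pm\alpha G_0$ and $W_j=G_0-\hat g_j(z_0)$. Abbreviate $b_j=|W_j|/\sqrt m$ and $v_j=\bar\sigma_j(z_0)^2$. Gaussian regression gives $v_j=(1+j\alpha^2/2)^{-1}\ge2/3$ and
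$$W_j=(1-\alpha k_j)W_{j-1}-k_js_j(G_j+\xi_j),\qquad k_j=\frac{\alpha v_{j-1}}{2+\alpha^2v_{j-1}}\in\Big[\frac{2\alpha}9,\frac\alpha2\Big].$$

Condition on $W=W_{j-1}$, which is independent of $G_j$. With $x_\pm=|G_j\pm\alpha W|^2/m$,
$$\mathbb E[s_j\mid G_j,W]=\tanh\big(\tfrac\beta2(h(x_+)-h(x_-))\big),\qquad x_+-x_-=\frac{4\alpha\langle G_j,W\rangle}m .$$
So $s_j\langle G_j,W\rangle$ always has nonnegative conditional mean.

With probability at least $1/5$, we have both $|G_j|\le3\sqrt m$ and $|\langle G_j,W\rangle|\ge|W|$. If also $b_{j-1}\le\sqrt n$, then $x_\pm\le16$. On $[0,16]$ we have $h'\ge1/64$. Since $\alpha\beta\ge\sqrt m$,
$$\mathbb E[s_j\langle G_j,W\rangle\mid W]\ge\tfrac15\sqrt m\,F(b_{j-1}),\qquad F(b)=b\tanh(b/32)\,\mathbf 1\{b\le\sqrt n\}.$$
It follows that
$$\mathbb E|W_j|^2\le\mathbb E|W_{j-1}|^2-\tfrac2{45}\alpha\sqrt m\;\mathbb EF(b_{j-1})+\tfrac12\alpha^2m .$$

Summing shows that $\mathbb Eb_j^2\le3/2$ for all $j\le n$, and that some $j<n$ has $\mathbb EF(b_j)\le34\sqrt{m/n}$. For this $j$ and $\theta\in(0,1]$, Markov's inequality gives
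$$\mathbb P(b_j>\theta)\le\frac{34\sqrt{m/n}}{\theta\tanh(\theta/32)}+\frac3{2n}\le C\theta^{-2}\sqrt{m/n}.\qquad∎$$
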